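\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{myDef}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Optimal Truthful Core-selecting Mechanisms for Data Sharing in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server that pays for data in federated learning would like its payments to be truthful, to lie in the core, and to leave the participants as much surplus as the core permits. We determine how far these goals can be met together. Suppose that there are $n$ participants and that their VCG surpluses violate the core constraints by a factor of at most $\kappa$, where $\kappa=n$ is always valid. Dividing every VCG surplus by $\kappa$ is truthful and core-selecting, takes $2n+1$ model evaluations, and gives the participants at least a $1/\kappa$ share of their best core surplus. Our main theorem is that this simple mechanism is asymptotically optimal. The best possible guarantee is $(1+o(1))/\kappa$ whenever $\kappa\to\infty$ and $\kappa=o(n/\log^2 n)$. With no bound on $\kappa$, it lies between $1/n$ and $O(\log^2 n/n)$. The impossibility holds for randomized, computationally unbounded mechanisms that inspect the raw data, even in noiseless linear regression where the only deviation is to delete records. We also determine the trade-off with approximate truthfulness and approximate stability, and we bound what the strong $\epsilon$-core can add.
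\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning lets many data owners train one model, and the owners expect to be paid for what they contribute. The payments can fail in two ways. A participant may earn more by holding back or corrupting its data. Alternatively, a group may be paid more than it adds, so that the server and the remaining participants prefer to train without it. Truthfulness excludes the first failure, and the core excludes the second.

Each requirement is understood separately. Payments of the Vickrey--Clarke--Groves (VCG) type are truthful \cite{nix}, and so are semivalues of a suitable validation score \cite{sim}. The least core has been used to obtain stable payments \cite{yan,ni}. Ji, Xu, Ge and Li \cite{ji} asked for an efficient mechanism with both properties. Following the design of core-selecting auctions \cite{dayr,daym,dayc}, they select a point of a relaxed core close to the VCG surplus vector. They bound the gain from false data by the distance to that vector, but the bound need not be small. At the other extreme, giving the whole surplus to the server is truthful and stable, but it leaves the data owners with nothing. The question behind their design is therefore: \emph{how much surplus can a truthful core-selecting mechanism leave to the participants?}

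Auction theory does not answer this question. When the VCG outcome is outside the core, no core-selecting auction is truthful \cite{goeree}; see \cite{prasad} for restricted type spaces and \cite{abhishek} for the marginal incentive to deviate. Core-competitive auctions \cite{goel} use the core as a benchmark for the seller's revenue. In all of these models a bidder can lower its bid and still enjoy its true value. A participant who withholds data destroys value, so many more rules are truthful.

The relevant condition is instead coalitional monotonicity: a player should not lose when coalitions containing it become more valuable. Young \cite{young} and Housman and Clark \cite{housman} proved that no core selection on balanced games is monotone. Games with a server have a veto player, and for such games monotone core selections do exist \cite{arin}. The closest quantitative result that we know is the bound of Immorlica, Mahdian and Mirrokni \cite{imm} for cross-monotonic cost sharing in set cover games. Their bound is linear in the number of players served, but their instance contains quadratically many players. Adapted to data sharing, it limits the participants' share to $O(1/\sqrt n)$. Section~\ref{sec:scope} shows that no bound for cross-monotonic schemes can go further. Table~\ref{tab} compares these results with ours.

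\begin{table}[ht]
\centering
\setlength{\tabcolsep}{3pt}
\caption{Results on incentives and the core with $n$ players.}
\label{tab}
\begin{tabular}{lll}
\hline
 & Incentive requirement & Result\\ \hline
\cite{goeree,prasad} & Truthful bidding & Exact impossibility\\
\cite{young,housman} & Coalitional monotonicity & Exact impossibility\\
\cite{imm} & Cross-monotonicity & Share $O(1/\sqrt n)$\\
\cite{ji} & Truthful data input & Bound on the gain from lying\\
This paper & Truthful data input & Optimal share $\widetilde\Theta(1/n)$\\ \hline
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{enumerate}
\item We identify an asymptotically optimal truthful core-selecting mechanism. If the VCG surpluses violate the core by a factor of at most $\kappa$, the best guaranteed share is $(1+o(1))/\kappa$ for all growing $\kappa=o(n/\log^2n)$. Uniform scaling of VCG attains it. In the worst case, a core vector gives the participants the entire value of the model, while the mechanism gives them an $O(\log^2 n/n)$ fraction.
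\item We determine the effect of multiplicative relaxations. Suppose that lying may multiply a utility by $\rho$ and that a group may receive $\beta$ times its contribution. In the same range of $\kappa$, the best share is $\Theta(\min\{1,\rho\beta/\kappa\})$. We also treat additive relaxations.
\item We show that access to the raw data does not help. On a fixed regression task, any truthful mechanism induces a nearly monotone rule that reads only the characteristic function.
\end{enumerate}

Section~\ref{sec:model} formulates the problem, and Section~\ref{sec:vcg} analyzes scaled VCG. Section~\ref{sec:red} reduces mechanisms to allocation rules. Section~\ref{sec:main} constructs the hard game and proves the main theorem. Section~\ref{sec:cons} derives its consequences, and Section~\ref{sec:end} concludes.

\section{Background and Problem Formulation}\label{sec:model}
Logarithms have base $2$. For a vector $x$ and a set $T$, we write $x(T)=\sum_{i\in T}x_i$.

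\subsection{Background of the Data Sharing Game}
The players are the participants $N=\{1,\dots,n\}$ and a server $0$. A \emph{task} specifies the possible datasets of each participant, a learning algorithm, and weights $k_0,\dots,k_n\ge0$. For a profile $D=(D_i)_{i\in N}$, let $A(D_S)$ be the expected accuracy of the model trained by coalition $S$, with $A(D_\emptyset)=0$.

Participant $i$ may input a false dataset $\hat D_i$ in place of $D_i$. Its options include every subset of $D_i$. In line with \cite{nix,ji}, we assume that adding a participant never lowers the accuracy of a coalition and that a false input never raises it.

The server values a model at $k_0$ times its accuracy. Participant $i$ values it at $k_i$ times the improvement over its local model. The worth of $S$ together with the server is
\begin{equation}
w_D(S)=k_0A(D_S)+\sum_{i\in S}k_i\big(A(D_S)-A(D_i)\big).
\end{equation}
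This function is nondecreasing in $S$. It is the characteristic function of \cite{ji}, except that the server has a valuation in place of a constant budget. The valuation is what makes payments matter: for $k_0=0$, zero payments are truthful and stable and leave the participants the whole surplus.

A \emph{mechanism} maps the input profile $\hat D$ to payments. It may be randomized, may depend on the task, and may read all submitted records. Let $p_i$ be the expected payment to $i$. The observable surplus and the true utility of $i$ are
\begin{align}
\pi_i(\hat D)&=p_i+k_i\big(A(\hat D)-A(\hat D_i)\big),\\
u_i(\hat D;D_i)&=p_i+k_i\max\{A(\hat D)-A(D_i),0\}.
\end{align}
They coincide when $i$ is truthful or $k_i=0$. The server keeps $\pi_0=w_{\hat D}(N)-\pi(N)$. We specify a mechanism by giving $\pi$.

\subsection{Problem Formulation}
Define the \emph{loss function} of a profile by
\begin{equation}
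f_D(T)=w_D(N)-w_D(N\setminus T),\qquad T\subseteq N.
\end{equation}
The VCG surplus of $i$ is $f_D(i)=f_D(\{i\})$. The core constraint $\pi(S)+\pi_0\ge w_D(S)$ is equivalent to $\pi(T)\le f_D(T)$ for $T=N\setminus S$. Hence the largest surplus that the core allows the participants is
\begin{equation}\label{eq:opt}
\OPT(D)=\max\{y(N): y\ge0,\ y(T)\le f_D(T)\ \ \forall T\}.
\end{equation}
The maximizers are the core vectors nearest to the VCG vector in the $\ell_1$ norm. They form the minimum-revenue core of auction theory \cite{dayr,daym}.

For $\rho,\beta\ge1$ and $\eta,\epsilon\ge0$, we consider the following properties of a mechanism at a profile $D$.
\begin{itemize}
\item \textbf{Individual rationality:} $\pi_i(D)\ge0$ for all $i\in N$.
\item \textbf{$(\rho,\eta)$-truthfulness:} for all $i$ and all false inputs $\hat D_i$,
\[
u_i(\hat D_i,D_{-i};D_i)\le\rho\,\pi_i(D)+\eta f_D(i).
\]
\item \textbf{$(\beta,\epsilon)$-stability:} $\sum_{i\in T}\pi_i(D)\le\beta f_D(T)+\epsilon$ for all $T$.
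\item \textbf{Share $\sigma$:} $\sum_{i\in N}\pi_i(D)\ge\sigma\,\OPT(D)$.
\end{itemize}
\emph{Truthful} means $(1,0)$-truthful. \emph{Core-selecting} means individually rational and $(1,0)$-stable. Every vector in the strong $\epsilon$-core used in \cite{ji} is $(1,\epsilon)$-stable.

\begin{myDef}
For $\kappa\ge1$, let $\mathcal D_\kappa$ be the set of profiles $D$ with
\begin{equation}\label{eq:kappa}
\sum_{i\in T}f_D(i)\le\kappa f_D(T)\qquad\text{for all }T\subseteq N.
\end{equation}
\end{myDef}
The set $\mathcal D_1$ consists of the profiles whose VCG vector is in the core. Since $f_D$ is nondecreasing, $\mathcal D_n$ contains every profile.

\begin{myDef}
The \emph{optimal share} $\sigma^*(n,\kappa,\rho,\beta)$ is the supremum of all $\sigma\in[0,1]$ with the following property. Every task with $n$ participants has a mechanism that is individually rational, $(\rho,0)$-truthful and $(\beta,0)$-stable, and has share $\sigma$, at every profile in $\mathcal D_\kappa$.
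\end{myDef}

\section{Scaled VCG Mechanism for Federated Learning}\label{sec:vcg}
The \emph{scaled VCG mechanism} sets $\pi_i(D)=f_D(i)/\kappa$, where $\kappa$ is fixed in advance. It evaluates the global model, the $n$ leave-one-out models and the $n$ local models. Proportional reductions of VCG discounts appear in \cite{parkes}, and scaling by a preset constant is used in \cite{sim}. The analysis below is elementary and serves as the benchmark for the rest of the paper.

\begin{theorem}\label{thm:upper}
Scaled VCG is truthful and has share $1/\kappa$ at every profile, and it is core-selecting on $\mathcal D_\kappa$. More generally,
\begin{equation}
\sigma^*(n,\kappa,\rho,\beta)\ge\min\Big\{1,\frac{\rho\beta}{\kappa+\rho-1}\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $y(D)$ attain \eqref{eq:opt}, and put
\[
\lambda=\min\Big\{\frac1\rho,\frac{\beta}{\kappa+\rho-1}\Big\},\quad
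\pi_i=\lambda f_D(i)+(\rho-1)\lambda y_i(D).
\]
For $\rho=\beta=1$ this is scaled VCG. Since $0\le y_i(D)\le f_D(i)$, we have
\[
0\le\rho\lambda y_i(D)\le\pi_i\le\rho\lambda f_D(i).
\]
This gives individual rationality and share $\rho\lambda$. On $\mathcal D_\kappa$ we also have $\pi(T)\le\lambda(\kappa+\rho-1)f_D(T)\le\beta f_D(T)$.

Now let $\hat D=(\hat D_i,D_{-i})$ and $\Delta=\pi_i(\hat D)-u_i(\hat D;D_i)$. Because $A(\hat D_i)\le\min\{A(D_i),A(\hat D)\}$, we have $\Delta\ge0$. Moreover,
\begin{align*}
f_{\hat D}(i)-\Delta={}&k_0A(\hat D)+\sum_{j\ne i}k_j\big(A(\hat D)-A(D_j)\big)\\
&+k_i\max\{A(\hat D)-A(D_i),0\}\\
&-w_D(N\setminus\{i\}).
\end{align*}
The right side is at most $f_D(i)$, since $A(\hat D)\le A(D)$. Using $\rho\lambda\le1$, we obtain
\[
u_i(\hat D;D_i)\le\rho\lambda\big(f_{\hat D}(i)-\Delta\big)\le\rho\lambda f_D(i)\le\rho\,\pi_i(D).
\]
\end{IEEEproof}

The parameter $\kappa$ is small when no participant dominates any aspect of the task. For example, take Bayesian linear regression with $k_1=\dots=k_n=0$, and measure accuracy by the reduction in posterior predictive variance. Let $J_i$ be the information matrix of participant $i$ and $J$ the full posterior precision. Put $X_T=\sum_{i\in T}J^{-1/2}J_iJ^{-1/2}$. Then
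\[
f_D(T)=\operatorname{tr}\Big(W\big((I-X_T)^{-1}-I\big)\Big)
\]
for a matrix $W\succeq0$ that does not depend on $T$. Suppose that $J_i\preceq hJ$ for all $i$, where $h<1$. Then $(I-X_T)^{-1}-I\succeq X_T$ and $(I-X_i)^{-1}-I\preceq X_i/(1-h)$, so \eqref{eq:kappa} holds with $\kappa=1/(1-h)$.

Scaled VCG ignores almost all of the $2^n$ characteristic values. The next two sections show that no use of these values, or of the data, improves its guarantee asymptotically.

\section{Reduction to Allocation Rules based on Linear Regression}\label{sec:red}
A mechanism that sees the records might try to recognize who has withheld some. We build a task in which it cannot. The construction uses polynomial secret sharing \cite{shamir}, with one sharing for each coalition, as is standard for general access structures \cite{bl}.

Fix $n$, $\kappa$, an integer $L\ge2$ and $\gamma\in(0,1)$. Choose an integer $K>1+n2^n/\gamma$. A \emph{block} is a pair $(r,S)$ with $r\in\{1,2\}$ and $\emptyset\ne S\subseteq N$. The feature space has a basis consisting of $z_1$, $z_2$ and, for each block, $K-1$ private vectors $e_{r,S,1},\dots,e_{r,S,K-1}$. Put
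\begin{equation}
\xi_{r,S}(c)=z_r+\sum_{j=1}^{K-1}c^je_{r,S,j}.
\end{equation}
In block $(r,S)$, each $i\in S$ has $K$ possible records, with features $\xi_{r,S}(iK+1),\dots,\xi_{r,S}(iK+K)$. A dataset of $i$ is any set of its possible records. Responses are given without noise by a fixed linear function.

The test input is $z_1$ with probability $(L-1)/L$ and $z_2$ with probability $1/L$. The learner answers correctly when the test input is in the span of its training features, and abstains otherwise. Accuracy is the probability of a correct answer. We set $k_0=L$ and $k_1=\dots=k_n=0$, and the only deviation is to delete records. We call this the \emph{regression task}.

\begin{lemma}\label{lem:span}
A set of records spans $z_r$ if and only if it contains at least $K$ records of some block $(r,S)$.
\end{lemma}
\begin{IEEEproof}
We have $z_r=\xi_{r,S}(0)$. By the Vandermonde determinant, any $K$ distinct vectors $\xi_{r,S}(c)$ form a basis of the $K$-dimensional space of their block. So $K$ records of the block span $z_r$, and fewer than $K$ do not.

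Suppose that $z_r$ is a linear combination of records from several blocks. The private coordinates force the contribution of each block $(r',S)$ to be a multiple of $z_{r'}$. Some block $(r,S)$ must contribute a nonzero multiple of $z_r$, so it contains at least $K$ of the records.
\end{IEEEproof}

Let $\mathcal G$ be the set of nondecreasing functions $f:2^N\to\{0,1,L\}$ that satisfy \eqref{eq:kappa} and
\[
f(\emptyset)=0,\qquad f(N)=L,\qquad f(i)\le1\quad(i\in N).
\]
For a permutation $g$ of $N$, define $(gf)(T)=f(g^{-1}T)$. The set $\mathcal G$ is closed under permutations. It is also closed under pointwise minima: to verify \eqref{eq:kappa} at $T$, use a function that attains the minimum at $T$.

\begin{lemma}\label{lem:red}
Suppose that a mechanism for the regression task is individually rational, $(\rho,\eta)$-truthful and $(\beta,\epsilon)$-stable on $\mathcal D_\kappa$. Then there are vectors $x^f\in\mathbb R_+^N$, for $f\in\mathcal G$, such that:
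\begin{enumerate}
\item[(a)] $x^{gf}_{g(i)}=x^f_i$ for every permutation $g$ and every $i$;
\item[(b)] $x^f(T)\le\beta f(T)+\epsilon$ for every $T$;
\item[(c)] if $f'\ge f$, with equality on all sets containing $i$, then
\[
x^{f'}_i\le\frac{\rho}{1-\gamma}\,x^f_i+\eta;
\]
\item[(d)] for every $f$, some $D\in\mathcal D_\kappa$ has a permuted copy of $f$ as its loss function and satisfies $\sum_i\pi_i(D)\le x^f(N)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Given $f\in\mathcal G$, define the nondecreasing Boolean functions
\[
b_1(S)=\mathbf 1[f(N\setminus S)\le1],\quad b_2(S)=\mathbf 1[f(N\setminus S)=0].
\]
Draw a random profile $D^f$ as follows. Independently for each block $(r,S)$, choose positive integers $(c_i)_{i\in S}$ uniformly subject to
\[
\sum_{i\in S}c_i=K-1+b_r(S).
\]
Give participant $i$ its first $c_i$ records of that block.

A coalition $S'$ holds $K$ records of block $(r,S)$ exactly when $S\subseteq S'$ and $b_r(S)=1$. By Lemma~\ref{lem:span} and the monotonicity of $b_r$, it spans $z_r$ exactly when $b_r(S')=1$. Its worth is therefore
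\[
(L-1)b_1(S')+b_2(S')=L-f(N\setminus S').
\]
So every outcome of $D^f$ has loss function $f$ and lies in $\mathcal D_\kappa$. The vectors $y^f=E[\pi(D^f)]$ are thus nonnegative and satisfy (b).

We show that they satisfy (c). Let $b'_1,b'_2$ be the Boolean functions of $f'$. Call a block \emph{changed} if $b_r(S)\ne b'_r(S)$. Every changed block has $i\in S$, $b_r(S)=1$ and $b'_r(S)=0$. There are at most $2^n$ of them. In each, the profile $D^f$ has $c_i=1$ with probability $(|S|-1)/(K-1)$. Hence the event $\mathcal E$ that $c_i\ge2$ in all changed blocks has probability at least $1-\gamma$.

On $\mathcal E$, let $i$ delete its last record in each changed block. Decreasing $c_i$ by one is a bijection from the positive integer vectors with sum $K$ and $c_i\ge2$ to those with sum $K-1$. Conditional on $\mathcal E$, the new profile therefore has exactly the distribution of $D^{f'}$. Utility equals surplus in this task, so
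\[
y^{f'}_i\le\rho\,E[\pi_i(D^f)\mid\mathcal E]+\eta f(i)\le\frac{\rho}{1-\gamma}\,y^f_i+\eta.
\]
The last step uses $\pi_i(D^f)\ge0$ and $f(i)\le1$.

Finally, set $x^f_i=\frac1{n!}\sum_g y^{gf}_{g(i)}$. This gives (a) and preserves (b) and (c). The number $x^f(N)$ is an average of $\sum_i\pi_i(D)$ over profiles whose loss functions are permuted copies of $f$, which gives (d).
\end{IEEEproof}

\section{Optimality of the Scaled VCG Mechanism}\label{sec:main}
The plan is to find a game $f^*$ in which the participants could receive everything, and a large group $B$ whose joint contribution in another game is only $1$. Each member of $B$ can withhold data so as to turn the second game into a copy of $f^*$. Since $B$ is paid little in the second game, truthfulness forces small payments in $f^*$.

For this to work, the deviator must be indistinguishable from many other participants in its copy of $f^*$. The multipartite instance of \cite{imm} gives each member of $B$ a separate group of such participants, which requires $|B|^2$ players. We place $B$ at the leaves of a tree and let the group at each node serve all the leaves below it.

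\subsection{The Hard Game}
Fix a real number $\kappa\ge8$, an integer $t\ge1$, and
\begin{equation}\label{eq:n}
n\ge8(t+2)\kappa\log^2\kappa.
\end{equation}
Let $d$ be the largest integer with $(d+2)2^{d-1}\le\kappa$, and put
\[
q=\lfloor\kappa/2^{d-1}\rfloor-2,\qquad Q=q2^{d-1},\qquad L=tQ.
\]
Then $2\le d\le\log\kappa-1$. From $(d+2)2^{d-1}\le\kappa<(d+3)2^d$ we get $d\le q\le2d+3$. From $(q+2)2^{d-1}\le\kappa<(q+3)2^{d-1}$ we get
\begin{equation}\label{eq:Q}
\frac{2}{5}\,\kappa\le\frac{d}{d+3}\,\kappa\le Q\le\kappa-2^d.
\end{equation}
In particular, $Q=(1-o(1))\kappa$ as $\kappa\to\infty$.

Define branching numbers $q_k$ and alphabet sizes $m_k$ by
\begin{align*}
(q_1,\dots,q_d)&=(q,2,\dots,2),\\
(m_1,\dots,m_d)&=(1,2,\dots,2,2qt).
\end{align*}
Let $Q_l=q_1\cdots q_l$ and $M_l=m_1\cdots m_l$, with $Q_0=M_0=1$. Then $Q_d=Q$, $M_d=L$, and $M_l/Q_l=1/q$ for $0<l<d$. Hence
\begin{equation}\label{eq:R}
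R:=\sum_{l=0}^d\frac{M_l}{Q_l}=1+\frac{d-1}{q}+t\le t+2-\frac1q.
\end{equation}

\emph{Trees and variables.} Take disjoint rooted trees $\Gamma_0,\dots,\Gamma_d$. The root $r_l$ of $\Gamma_l$ is assigned depth $l$. Every node of depth $k-1<d$ has $q_k$ children of depth $k$. Thus $\Gamma_l$ has $Q/Q_l$ leaves, and $\Gamma_d$ is a single leaf. There is a variable $\tau_k\in\mathbb Z_{m_k}$ for each $k\in\{1,\dots,d\}$, and a variable $\chi_v\in\{0,1\}$ for each non-root node $v$. Every participant carries a \emph{label}, which prescribes the values of some variables.

\emph{Active participants.} For $0\le l\le d$, there is one active participant $(l,a,y)$ of \emph{level} $l$ for each \emph{address} $a\in\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_l}$ and each leaf $y$ of $\Gamma_l$. Its label prescribes
\begin{itemize}
\item $\tau_k=a_k$ for $1\le k\le l$, and
\item $\chi_v=0$ for every node $v\ne r_l$ on the path from $r_l$ to $y$.
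\end{itemize}
There are $RQ$ active participants. Let $Z_k$ be the set of those whose address has its first nonzero digit in position $k$. Note that $Z_1=\emptyset$.

\emph{Idle participants.} Every non-root node $v$ of depth $k$ has a \emph{pool} of $|Z_k|$ idle participants. Their labels prescribe only $\chi_v=1$. Further idle participants with empty labels bring the total to $n$.

A set of participants is \emph{consistent} if one assignment of the variables satisfies all their labels. Define
\begin{equation}
f^*(T)=\begin{cases}
0,&T\text{ has no active member},\\
1,&T\text{ has an active member}\\
&\text{and is consistent},\\
L,&\text{otherwise}.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:game}
The construction needs at most $n$ participants, and $f^*\in\mathcal G$. Every profile whose loss function is a permuted copy of $f^*$ has $\OPT(D)=w_D(N)=L$.
\end{lemma}
\begin{IEEEproof}
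Let $2\le k\le d$. Members of $Z_k$ have $k-1$ prescribed digits, so $|Z_k|\le RQ/M_{k-1}$. The number of non-root nodes of depth $k$ is
\[
\sum_{l<k}Q_k/Q_l\le(1+2/q)Q_k\le2Q_k.
\]
Since $Q_k/M_{k-1}=2q$, the pools of depth $k$ have at most $4qRQ$ members in total. The number of participants before padding is therefore at most
\begin{align*}
RQ\big(1+4q(d-1)\big)&\le4d(2d+3)(t+2)\kappa\\
&\le8(d+1)^2(t+2)\kappa\le n.
\end{align*}

The function $f^*$ is nondecreasing. It equals $1$ on active singletons and $0$ on idle ones. The $L$ participants of level $d$ have distinct addresses, so any two of them are inconsistent. In particular, $f^*(N)=L$.

We check \eqref{eq:kappa}, whose left side counts the active members of $T$. It is trivial if $f^*(T)=0$. If $f^*(T)=1$, all members of a given level have the same address. The count is then at most $\sum_lQ/Q_l=Q+2^d-1\le\kappa$. If $f^*(T)=L$, the count is at most $RQ\le3L\le\kappa L$. Thus $f^*\in\mathcal G$.

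Finally, give $1$ to each participant of level $d$ and $0$ to all others. A set with exactly one such participant has loss at least $1$, and a set with two or more has loss $L$. So this vector is in the core. Its total is $L=f^*(N)=w_D(N)$, which is the largest possible.
\end{IEEEproof}

\subsection{Combining Copies of the Hard Game}
Let $E_l$ be the set of participants of level $l$ whose address is zero. The next lemma is the central step.

\begin{lemma}\label{lem:glue}
For each $l\in\{0,\dots,d\}$ there are a set $B\subseteq N$ of size $Q$ and $Q_l$ permutations $g_v$ of $N$ with the following properties, where $f^+=\min_v g_vf^*$:
\begin{enumerate}
\item[(a)] the sets $g_vE_l$ partition $B$;
\item[(b)] $f^+(B)=1$;
\item[(c)] $f^+(T)=(g_vf^*)(T)$ whenever $T$ meets $g_vE_l$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: Assemble one tree.} For $k=0,\dots,l-1$, remove one child of $r_k$ and its subtree from $\Gamma_k$, and make $r_{k+1}$ a child of $r_k$ in its place. The result is a tree $\Gamma$ with root $r_0$ that is isomorphic to $\Gamma_0$. It contains the path $r_0,\dots,r_l$, and its subtree at $r_l$ is $\Gamma_l$.

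Every leaf $y$ of $\Gamma$ comes from one tree $\Gamma_k$ with $k\le l$. Associate with it the participant $(k,0,y)$, and let $B$ be the set of these $Q$ participants. The leaves below $r_l$ correspond to $E_l$.

For every node $v\ne r_0$ of $\Gamma$, define a set $Y_v$. If $v=r_k$, let $Y_v=Z_k$. Otherwise, let $Y_v$ be the pool of $v$. These sets are disjoint from each other and from $B$. The size of $Y_v$ depends only on the depth of $v$.

Let $C$ be the set of all remaining participants. It consists of
\begin{itemize}
\item the padding and the pools of nodes outside $\Gamma$,
\item the zero-address participants at the removed leaves, and
\item the participants of level above $l$ whose first $l$ digits are zero.
\end{itemize}
No label in $C$ involves a node of $\Gamma$. Whenever a label in $C$ involves $\tau_k$ with $k\le l$, it prescribes $\tau_k=0$.

\emph{Step 2: Weaken the labels.} Introduce new binary variables $\chi_{r_1},\dots,\chi_{r_l}$, and define \emph{weak labels} as follows.
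\begin{itemize}
\item The member of $B$ at leaf $y$ prescribes $\chi_v=0$ for all $v\ne r_0$ on the path from $r_0$ to $y$ in $\Gamma$.
\item A member of $Y_v$ prescribes only $\chi_v=1$.
\item A member of $C$ keeps its label, with the conditions on $\tau_1,\dots,\tau_l$ erased.
\end{itemize}
Call a set \emph{weakly consistent} if one assignment satisfies all its weak labels. We need two facts.

(i) \emph{A consistent set is weakly consistent.} Extend a satisfying assignment by $\chi_{r_k}=\mathbf 1[\tau_k\ne0]$. Each original label then implies the corresponding weak label.

(ii) \emph{A weakly consistent set that meets $E_l$ is consistent.} Its member in $E_l$ forces $\chi_{r_1}=\dots=\chi_{r_l}=0$. The set therefore avoids $Z_1,\dots,Z_l$. For every participant outside these sets, the original label follows from the weak label together with $\tau_1=\dots=\tau_l=0$. No weak label involves $\tau_1,\dots,\tau_l$, so we may set them all to zero.

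\emph{Step 3: Use the symmetry of the tree.} For each of the $Q_l$ nodes $v$ of depth $l$ in $\Gamma$, choose an automorphism $\phi_v$ of the rooted tree $\Gamma$ with $\phi_v(r_l)=v$. Let $g_v$ act on $B$ as $\phi_v$ acts on the leaves, map each $Y_u$ bijectively to $Y_{\phi_v(u)}$, and fix $C$ pointwise. On weak labels, $g_v$ only renames the variables of $\Gamma$. Hence $g_v$ and its inverse preserve weak consistency.

The set $g_vE_l$ corresponds to the leaves below $v$, which proves (a). The set $B$ consists of active participants and is satisfied by the all-zero assignment. Since $g_vB=B$ for every $v$, this proves (b).

For (c), let $T$ meet $g_vE_l$, and let $v'$ be any node of depth $l$ in $\Gamma$. Both $g_v^{-1}T$ and $g_{v'}^{-1}T$ meet $B$, so both $(g_vf^*)(T)$ and $(g_{v'}f^*)(T)$ lie in $\{1,L\}$. Suppose that the second value is $1$. Then $g_{v'}^{-1}T$ is consistent, and by (i) it is weakly consistent. Hence $g_v^{-1}T$ is weakly consistent. It meets $E_l$, so by (ii) it is consistent, and the first value is also $1$. Thus $(g_vf^*)(T)\le(g_{v'}f^*)(T)$ for every $v'$.
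\end{IEEEproof}

\subsection{The Main Theorem}
\begin{theorem}\label{thm:main}
Let $\kappa\ge8$, let $t\ge1$ be an integer, and let $n$ satisfy \eqref{eq:n}. Let $Q$ be the integer defined above, which satisfies \eqref{eq:Q}. There is a noiseless linear regression task with $n$ participants, in which the only deviation is to delete records, with the following property.

For every mechanism that is individually rational, $(\rho,\eta)$-truthful and $(\beta,\epsilon)$-stable on $\mathcal D_\kappa$, there is a profile $D\in\mathcal D_\kappa$ such that $\OPT(D)=w_D(N)=tQ$ and
\begin{equation}\label{eq:main}
\sum_{i\in N}\pi_i(D)\le\epsilon+(t+2)\big(\rho(\beta+\epsilon)+\eta Q\big).
\end{equation}
The loss function of $D$ is a permuted copy of $f^*$.
\end{theorem}
\begin{IEEEproof}
Use the regression task with $L=tQ$ and $\gamma=1/(q(t+2))$. By \eqref{eq:R}, we have $R/(1-\gamma)\le t+2$. Take the vectors of Lemma~\ref{lem:red}, and write $x=x^{f^*}$ and $\rho'=\rho/(1-\gamma)$.

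Fix a level $l$, and take $B$, $g_v$ and $f^+$ from Lemma~\ref{lem:glue}. The function $f^+$ is a minimum of permuted copies of $f^*$, so it lies in $\mathcal G$. For $i\in g_vE_l$, we have $g_vf^*\ge f^+$, with equality on all sets containing $i$. Lemma~\ref{lem:red}(c) gives
\[
x_i^{g_vf^*}\le\rho'x_i^{f^+}+\eta.
\]
Sum over all $v$ and all $i\in g_vE_l$. By Lemma~\ref{lem:red}(a) and (b),
\begin{equation}\label{eq:level}
Q_l\,x(E_l)\le\rho'x^{f^+}(B)+\eta Q\le\rho'(\beta+\epsilon)+\eta Q.
\end{equation}

Next, fix $b\in\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_d}$. Consider the permutation that adds the appropriate prefix of $b$ to every address and fixes all idle participants. It only renames the values of the variables $\tau_k$, so it preserves $f^*$. By Lemma~\ref{lem:red}(a), each of the $M_l$ addresses of level $l$ therefore receives the same total $x(E_l)$.

The set of all idle participants has loss $0$, so it receives at most $\epsilon$. Together with \eqref{eq:level}, this yields
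\[
x(N)\le\epsilon+\sum_{l=0}^dM_l\,x(E_l)\le\epsilon+R\big(\rho'(\beta+\epsilon)+\eta Q\big).
\]
This is at most the right side of \eqref{eq:main}. Lemma~\ref{lem:red}(d) and Lemma~\ref{lem:game} supply the profile $D$.
\end{IEEEproof}

\section{Consequences for Core-selecting Mechanisms}\label{sec:cons}

\subsection{The Optimal Share}
\begin{theorem}\label{thm:share}
The optimal share satisfies the following bounds.
\begin{enumerate}
\item[(a)] If $\kappa\to\infty$ and $\kappa=o(n/\log^2n)$, then
\[
\sigma^*(n,\kappa,1,1)=\frac{1+o(1)}{\kappa}.
\]
\item[(b)] If $\kappa\ge8$ and $n\ge24\kappa\log^2\kappa$, then for all $\rho,\beta\ge1$,
\[
\frac12\min\Big\{1,\frac{\rho\beta}{\kappa}\Big\}\le\sigma^*(n,\kappa,\rho,\beta)\le\frac{8\rho\beta}{\kappa}.
\]
\item[(c)] For all $n\ge2$ and $\rho,\beta\ge1$,
\[
\sigma^*(n,n,\rho,\beta)\le\frac{192\,\rho\beta\log^2n}{n}.
\]
In particular, $1/n\le\sigma^*(n,n,1,1)\le192\log^2n/n$.
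\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The lower bounds follow from Theorem~\ref{thm:upper}. For (b), use $\kappa+\rho-1\le2\max\{\kappa,\rho\}$.

With $\eta=\epsilon=0$, Theorem~\ref{thm:main} bounds the share by $(1+2/t)\rho\beta/Q$. For (a), take $t=\lfloor n/(8\kappa\log^2\kappa)\rfloor-2$, which tends to infinity, and use $Q=(1-o(1))\kappa$. For (b), take $t=1$ and use $Q\ge2\kappa/5$. For (c), put $\kappa=n/(24\log^2n)$, so that the claimed bound is $8\rho\beta/\kappa$. It is trivial if $\kappa<8$. Otherwise it follows from (b), because $\mathcal D_\kappa\subseteq\mathcal D_n$.
\end{IEEEproof}

Thus, among truthful mechanisms, evaluating all $2^n$ coalition models gives asymptotically the same worst-case guarantee as evaluating $2n+1$ of them, throughout the range of part (a).

\subsection{Relaxed Cores and Approximate Truthfulness}
The design in \cite{ji} starts from the rule that selects the core vector nearest to VCG in Euclidean distance \cite{dayc}. It then relaxes the core additively and tolerates some gain from lying. Theorem~\ref{thm:main} applies to each of these ingredients.

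\begin{theorem}\label{thm:relax}
For all large $n$, each of the following statements holds on some regression task with $n$ participants.
\begin{enumerate}
\item[(a)] Suppose that a truthful mechanism always selects from the strong $\epsilon$-core with $\epsilon=\bar\epsilon\,w_D(N)$. Then its guaranteed share is at most $4\bar\epsilon+192\log^2n/n$.
\item[(b)] A $(1,\eta)$-truthful core-selecting mechanism with share $\sigma$ has $\eta\ge\sigma-o(1)$.
\item[(c)] If the VCG-nearest core rule is $(\rho,0)$-truthful, then $\rho=\Omega(n/\log^2n)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For (a) and (c), take $t=1$ and $\kappa=n/(24\log^2n)$, so that $L=Q\ge2\kappa/5$.

(a) Every profile has $w_D(N)\le L$, so the mechanism is $(1,\bar\epsilon L)$-stable. By \eqref{eq:main}, its share is at most $(3+4\bar\epsilon L)/L$.

(b) Let $t$ and $\kappa$ tend to infinity subject to \eqref{eq:n}. Inequality \eqref{eq:main} gives $\sigma tQ\le(t+2)(1+\eta Q)$. Hence $\eta\ge\sigma t/(t+2)-1/Q$.

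(c) Consider the profile given by Theorem~\ref{thm:main}. Its VCG vector is the indicator of the $RQ$ active participants. The core vector of Lemma~\ref{lem:game} is at squared distance $RQ-L$ from it. Any $\pi\ge0$ is at squared distance at least $RQ-2\pi(N)$. So the nearest core vector has $\pi(N)\ge L/2$, and \eqref{eq:main} gives $\rho\ge L/6$.
\end{IEEEproof}

By \cite[Theorem~4]{ji}, lying under a core-selecting mechanism gains a participant at most its VCG surplus. Part (b) shows that this worst case is approached by every rule that maximizes the participants' surplus over the core.

\subsection{Scope of the Lower Bound}\label{sec:scope}
\emph{Size of the datasets.} The regression task has exponential dimension, which is used only to handle mechanisms that read the records. Suppose instead that the mechanism is a fixed function of the characteristic values. Then every deviation used in Theorem~\ref{thm:main} can be realized with $O(n^3)$ records, by the formula construction of \cite{bl}.

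Indeed, for a copy $g_vf^*$, the function $b_1$ says that the coalition meets every inconsistent pair. The function $b_2$ says that it contains every active participant. Each is a conjunction of $O(n^2)$ clauses with at most two participants. Using fresh coordinates, write $z_r$ as a sum of linearly independent vectors, one per clause. Give each vector to the participants in its clause. Doing this for all $v$ realizes $f^+$. If $i\in g_vE_l$ deletes its records in all other copies, Lemma~\ref{lem:glue}(c) shows that the loss function becomes $g_vf^*$.

\emph{Comparison with cross-monotonicity.} Fix a nondecreasing cost function $c$ on $n$ players, with $c(\emptyset)=0$. A cost-sharing scheme charges the members of each served set $S$, subject to charging every $T\subseteq S$ at most $c(T)$. It is cross-monotonic if no charge increases when $S$ grows. The following observation, which may be folklore, shows that Theorem~\ref{thm:share}(c) has no counterpart in the setting of \cite{imm}.

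\begin{lemma}
Some cross-monotonic scheme collects, from every $S$, at least $1/\sqrt n$ times the largest feasible total charge.
\end{lemma}
\begin{IEEEproof}
Discard the players with $c(i)=0$. Let $z$ maximize $\sum_i\log z_i$ subject to $z(T)\le c(T)$ for all $T$. Let $y$ be an optimal charge vector for $S$, extended by zero, and let $\mu=\max_{i\in S}c(i)$. The optimality of $z$ gives $\sum_iy_i/z_i\le n$. Since $y_i\le\mu$, the Cauchy--Schwarz inequality gives
\[
y(S)^2/\mu\le\Big(\sum_{i\in S}\sqrt{y_i}\Big)^2\le n\,z(S).
\]
Charge $z_i/2$ to each $i\in S$, and a further $\mu/2$ to the first member of $S$ with $c(i)=\mu$. This scheme is feasible and cross-monotonic. It collects $(z(S)+\mu)/2\ge\sqrt{\mu z(S)}\ge y(S)/\sqrt n$.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}
Truthfulness, individual rationality, core stability and computational efficiency can all be achieved in data sharing, and we have determined what they cost the participants. When VCG violates the core by a growing factor $\kappa=o(n/\log^2n)$, uniform scaling by $1/\kappa$ is asymptotically optimal among all mechanisms. Better guarantees must come from properties of the learning task, such as the bounded leverage in Section~\ref{sec:vcg}, or from weaker requirements.

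Three questions remain open. A factor of $\log^2n$ separates our bounds when $\kappa$ is unrestricted. Our truthfulness requirement holds at every profile, and we do not know the optimal share when it is required only in expectation over a prior. Finally, our proof uses the constraints of particular coalitions, so it does not cover the probable core of \cite{yan,ji}.

\end{document}
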